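# Sharp Approximation Bounds for Coherent Dictionaries of Radial Kernel Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how well an element of a μ-coherent dictionary of m kernel functions can be approximated by the others. The known coherence bounds on this error vanish when m reaches 1 + 1/μ. We show that for radial kernels, uniformly in the dimension, the critical size is 1/μ². As μ tends to zero, the least possible squared error is (1 + o(1))/(1 + (m − 1)μ²), uniformly for m ≤ μ^(−2.2), and the Gaussian kernel attains it. We also determine the least possible eigenvalue of the Gram matrix in this range, and give an explicit non-asymptotic bound. Finally, we find the asymptotically exact model order up to which the coherence criterion guarantees the approximate linear dependence criterion.**

## I. Introduction

On-line kernel methods keep their order under control by storing a dictionary of selected kernel functions. The approximate linear dependence (ALD) criterion [2] accepts a function when it is far from the span of the dictionary. The cheaper coherence criterion of Honeine, Richard and Bermudez [1] only checks pairwise inner products. The two are linked through the squared error $\epsilon$ of approximating one element of a $\mu$-coherent dictionary by the $m-1$ others. For $(m-1)\mu<1$, one has

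$$\epsilon\ \ge\ 1-\frac{(m-1)\mu^2}{1-(m-2)\mu}. \tag{1}$$

Proposition 3 of [1] is the weaker inequality with a square root on the fraction, and the same argument gives (1). This analysis rests on the Geršgorin theorem, as in [6]. It was pursued in [3]–[5], where the coherence bounds also stop at sizes of order $1/\mu$.

For radial kernels, the stability estimates of interpolation theory [7], [8] hold for every $m$, but deteriorate with the dimension. Gassiat and Naulet [9] recently obtained a dimension-free eigenvalue bound for the Gaussian kernel. It is sharp up to a factor $e^{O(m)}$ for very close centers, and gives $e^{-26m}/m^2$ at small coherence. For Gaussian mixtures, Regev and Vijayaraghavan [10] located the separation needed for polynomial identifiability up to a constant factor. In the present terms, such a factor leaves the power of $\mu$ undetermined.

We determine both this power and the leading constant. Let

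$$\gamma_0=\frac{2}{2-\log 3}=2.218\ldots,$$

where logarithms are natural, and fix $2<\gamma<\gamma_0$. Our main result, Proposition 8, states that for all radial kernels, all dimensions and all $m\le\mu^{-\gamma}$,

$$\epsilon\ \ge\ \frac{1}{1+(1+o(1))(m-1)\mu^2}\qquad(\mu\to0).$$

A Gaussian dictionary attains this bound. The range covers the whole transition of the worst-case error from one to zero, which occurs at $m\asymp\mu^{-2}$.

Section II reduces the problem to finding orthonormal families close to Gaussian functions. Section III constructs such families. Section IV derives the approximation bounds, proves that they are sharp, and applies them to the ALD criterion.

## II. Foundations of radial kernel dictionaries

We call a kernel on $\mathbb R^p$ *radial* if

$$\kappa(\boldsymbol u,\boldsymbol u')=\int_{[0,\infty)}e^{-t\|\boldsymbol u-\boldsymbol u'\|^2}\,d\tau(t)$$

for a probability measure $\tau$. By Schoenberg's theorem [11], these are the continuous unit-norm functions of the distance that are positive definite in every dimension. They include the Gaussian, Laplacian, Matérn and inverse multiquadric kernels.

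Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. Consider a dictionary $\kappa_i=\kappa(\cdot,\boldsymbol u_i)$, $i=1,\ldots,m$, with $m\ge2$ and Gram matrix $\boldsymbol K$. Throughout, it is *$\mu$-coherent*, meaning that $K_{ij}\le\mu$ for all $i\ne j$, where $0<\mu<1$. For $\boldsymbol\alpha\in\mathbb R^m$ we write $\psi=\sum_j\alpha_j\kappa_j$.

Set $D_{ij}=\|\boldsymbol u_i-\boldsymbol u_j\|^2$. We rescale the centers and $\tau$, without changing $\boldsymbol K$, so that $\min_{i\ne j}D_{ij}=1$. A closest pair then gives

$$\int e^{-t}\,d\tau(t)\le\mu. \tag{2}$$

The matrix $\boldsymbol G(t)=(e^{-tD_{ij}})$ is positive definite for $t>0$. It is the Gram matrix, in $L^2=L^2(\mathbb R^p)$, of the functions

$$\varphi_i^t(\boldsymbol x)=(2\pi)^{-p/4}\exp\big(-\|\boldsymbol x-\sqrt{8t}\,\boldsymbol u_i\|^2/4\big).$$

We call $(e_i)$ a *Bessel family* if $\sum_i\langle e_i,f\rangle^2\le\|f\|^2$ for all $f$. This implies $\|e_i\|\le1$.

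The first proposition extracts an entrywise square from $\boldsymbol K$. Related squaring arguments appear in the study of random walks [12] and in lower bounds for Schur products [13].

**Proposition 1:** Let $t>0$ satisfy $\beta:=\mu e^{2t}\le1$. Take $N$ disjoint subsets of $\{1,\ldots,m\}$, each indexing a Bessel family $(e_i)$ in $L^2$. For $i$ in their union, put $Q_{ij}=\langle e_i,\varphi_j^t\rangle^2$ and

$$y_i=\max\Big\{0,\ (1-\beta)Q_{ii}|\alpha_i|-\beta\sum_{j\ne i}Q_{ij}|\alpha_j|\Big\}, \tag{3}$$

where $j$ ranges over $\{1,\ldots,m\}$. Then $\|\boldsymbol y\|_2^2\le(1+(N-1)\beta)\,\|\psi\|_{\mathcal H}^2$.

*Proof:* Let $\boldsymbol B=\int_{[2t,\infty)}\boldsymbol G(t'-2t)\,d\tau(t')$. This matrix is positive semidefinite, so it is the Gram matrix of some vectors $\chi_i$. By (2) and Markov's inequality,

$$1-\beta\le B_{ii}\le1,\qquad 0\le B_{ij}\le\beta\quad(i\ne j).$$

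The vectors $\varphi_j^t\otimes\varphi_j^t\otimes\chi_j$ have Gram matrix $\int_{[2t,\infty)}\boldsymbol G(t')\,d\tau(t')\preceq\boldsymbol K$. Hence $\tilde\psi=\sum_j\alpha_j\,\varphi_j^t\otimes\varphi_j^t\otimes\chi_j$ has norm at most $\|\psi\|_{\mathcal H}$.

Let $f_i=e_i\otimes e_i\otimes\chi_i$. Then

$$|\langle f_i,\tilde\psi\rangle|=\Big|\sum_jQ_{ij}B_{ij}\alpha_j\Big|\ge y_i.$$

The Gram matrix of the $f_i$ has nonnegative entries $\langle e_i,e_j\rangle^2B_{ij}$. In row $i$, the subset containing $i$ contributes at most $1$ to the row sum, and each other subset contributes at most $\beta$. The largest eigenvalue is therefore at most $1+(N-1)\beta$, which proves the claim. ■

## III. Orthogonalization of Gaussian functions

Proposition 1 is useful when $Q_{ii}$ is close to one and $t<\frac12\log(1/\mu)$. Diagonal dominance of $\boldsymbol G(t)$ provides such families for $t$ slightly above $\log m$. To pass the size $m=\mu^{-2}$, we need them for $t$ below $\frac14\log m$.

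### A. Weighted Gram matrices

Fix a nonempty set $A$ of at most $n$ indices, with $n\ge2$, and restrict all matrices to $A$. For weights $w_i\ge0$, let $\boldsymbol W=\operatorname{diag}(\boldsymbol w)$ and

$$\rho=\boldsymbol W^{1/2}\boldsymbol G(t)\boldsymbol W^{1/2}.$$

Then $\rho_{ii}=w_i$ and $\partial_t\rho_{ij}=-D_{ij}\rho_{ij}$.

Suppose that $t>0$ and all weights are positive. The functions

$$e_i=\sum_{j\in A}(\rho^{-1/2})_{ij}\sqrt{w_j}\,\varphi_j^t \tag{4}$$

are orthonormal and satisfy $\langle e_i,\varphi_i^t\rangle=(\rho^{1/2})_{ii}/\sqrt{w_i}$. In quantum detection, they are known as the square-root measurement [14].

Let $\lambda_k$ be the eigenvalues of $\rho$, with orthonormal eigenvectors $\boldsymbol o_k$. Let $\boldsymbol X_d$ be the diagonal matrix of the $d$-th coordinates of the centers, and put $\omega_{kl}=\sum_d(\boldsymbol o_k^\top\boldsymbol X_d\boldsymbol o_l)^2$. For real functions $f$ and $g$,

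$$\sum_{i,j}D_{ij}f(\rho)_{ij}\,g(\rho)_{ij}=\sum_{k,l}\omega_{kl}\big(f(\lambda_k)-f(\lambda_l)\big)\big(g(\lambda_k)-g(\lambda_l)\big). \tag{5}$$

Indeed, both sides equal the sum over $d$ of the Frobenius inner products of the commutators $[\boldsymbol X_d,f(\rho)]$ and $[\boldsymbol X_d,g(\rho)]$.

We begin with a simple estimate. It uses the Stroock–Varopoulos comparison, a standard way of turning a spectral gap into entropy production. See [15] for its use with matrix semigroups.

**Proposition 2:** Suppose that the weights are positive and sum to one. Let $P(t)=\sum_iw_i\langle e_i,\varphi_i^t\rangle^2$, with $e_i$ given by (4). Then $\int_0^\infty(1-P(t))\,dt\le\frac14\log n$.

*Proof:* The entropy $S=-\operatorname{tr}\rho\log\rho$ lies in $[0,\log n]$. The inequality $|\tanh x|\le|x|$ gives

$$(\lambda-\lambda')\log(\lambda/\lambda')\ge4(\sqrt\lambda-\sqrt{\lambda'})^2.$$

Applying (5) twice, we obtain

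$$S'(t)=\sum_{i,j}D_{ij}\rho_{ij}(\log\rho)_{ij}\ge4\sum_{i,j}D_{ij}(\rho^{1/2})_{ij}^2\ge4\sum_{i\ne j}(\rho^{1/2})_{ij}^2=4(1-P(t)).$$

Integration gives the result. ■

### B. A trace inequality

The constant $\frac14$ in Proposition 2 falls just short of our needs. We improve it by exploiting the second-order optimality condition at the worst weights.

Fix $0<\delta<1$ and set

$$r=1+\delta,\qquad\theta=\frac{1-\delta}{1+\delta},\qquad\Gamma=\frac{4\delta\theta^2}{r},\qquad\Phi(t,\boldsymbol w)=\operatorname{tr}\rho^r.$$

For $t>0$ and positive weights, define

$$\nu_{kl}=\omega_{kl}(\lambda_k\lambda_l)^{r/2},\qquad z_{kl}=\frac{\lambda_k^r+\lambda_l^r}{2(\lambda_k\lambda_l)^{r/2}}\ge1,$$

and write $\nu[f(z)]=\sum_{k,l}\nu_{kl}f(z_{kl})$. In particular,

$$\nu[z]=\sum_d\operatorname{tr}(\rho^r\boldsymbol X_d^2)=\sum_i(\rho^r)_{ii}\|\boldsymbol u_i\|^2. \tag{6}$$

**Proposition 3:** For $t>0$ and positive weights, we have $w_i\,\partial\Phi/\partial w_i=r(\rho^r)_{ii}$, and

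$$2\,\nu[z-1]\ \ge\ \Phi-\sum_iw_i^r, \tag{7}$$

$$-\partial_t\Phi\ \ge\ \Gamma\,\nu\Big[\frac{3(z^2-1)}{z+2}\Big], \tag{8}$$

$$\sum_d\frac{\partial^2}{\partial\varepsilon^2}\Phi\big(t,(\boldsymbol I+\varepsilon\boldsymbol X_d)\boldsymbol w\big)\Big|_{\varepsilon=0}\ \ge\ r\delta\,\nu\Big[\frac3{z+2}\Big]. \tag{9}$$

*Proof:* By (5),

$$2\nu[z-1]=\sum_{i,j}D_{ij}(\rho^{r/2})_{ij}^2\ge\Phi-\sum_i(\rho^{r/2})_{ii}^2.$$

Since $r/2<1$, Jensen's inequality gives $(\rho^{r/2})_{ii}\le w_i^{r/2}$. This proves (7).

For a pair $(k,l)$, put $v=\frac12|\log(\lambda_k/\lambda_l)|$ and $x=rv$, so that $z_{kl}=\cosh x$. Again by (5),

$$-\partial_t\Phi=r\sum_{k,l}\omega_{kl}(\lambda_k-\lambda_l)(\lambda_k^\delta-\lambda_l^\delta)=2r\sum_{k,l}\nu_{kl}(\cosh x-\cosh\theta x).$$

For $j\ge2$ we have $1-\theta^{2j}\ge1-\theta^4\ge2\theta^2(1-\theta^2)$. Comparing power series, with $z=\cosh x$, gives

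$$\cosh x-\cosh\theta x\ge\theta^2(1-\theta^2)\big(2(z-1)-x^2/2\big).$$

Moreover,

$$x^2(z+2)\le(z-1)(z+5)=\tfrac12\cosh2x+4\cosh x-\tfrac92.$$

To see this, compare the coefficients of $x^{2j}/(2j)!$. Both equal $6$ for $j=1$, and they are $2j(2j-1)\le2^{2j-1}+4$ for $j\ge2$. It follows that

$$2(z-1)-\frac{x^2}{2}\ge\frac{3(z^2-1)}{2(z+2)}.$$

As $1-\theta^2=4\delta/r^2$, we obtain (8).

Finally, let $\boldsymbol H$ be diagonal and put $\boldsymbol Y=\rho^{1/2}\boldsymbol H\rho^{1/2}$. For small $\varepsilon$, the weighted Gram matrix of $(\boldsymbol I+\varepsilon\boldsymbol H)\boldsymbol w$ has the same eigenvalues as $\rho+\varepsilon\boldsymbol Y$. The first derivative of $\Phi$ in $\varepsilon$ at zero is thus $r\operatorname{tr}(\rho^r\boldsymbol H)$, which proves the stated identity.

By the Daleckii–Krein formula [17, Ch. V], the derivative of a smooth matrix function $f$ at $\rho$ multiplies the $(k,l)$ entry of the perturbation, in the eigenbasis, by the divided difference of $f$ at $\lambda_k,\lambda_l$. The second derivative is therefore

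$$r\sum_{k,l}\frac{\lambda_k^\delta-\lambda_l^\delta}{\lambda_k-\lambda_l}\,\lambda_k\lambda_l\,(\boldsymbol o_k^\top\boldsymbol H\boldsymbol o_l)^2,$$

with quotients extended by continuity. The left side of (9) then equals $r\sum_{k,l}\nu_{kl}\sinh(\delta v)/\sinh v$. We conclude with

$$\frac{\sinh\delta v}{\delta\sinh v}\ge\frac v{\sinh v}\ge\frac x{\sinh x}\ge\frac3{2+\cosh x}.$$

The last step is the hyperbolic Cusa inequality, which follows from $3/(2j+1)!\le1/(2j)!$ for $j\ge1$. ■

The next proof lets a norm exponent vary with time, an idea due to Gross [16].

**Proposition 4:** Let $\Lambda>1$, and put

$$T_0=\frac{r^2\log n}{4\theta^2(1-1/\Lambda)},\qquad T=(2-\log3)\,T_0.$$

Then $\Phi(T,\boldsymbol w)\le\Lambda\sum_iw_i^r$ for all nonnegative weights.

*Proof:* Let

$$h(\eta)=\frac23\Big(1+\sqrt{\frac{\eta}{\eta+3}}\Big).$$

The square root has primitive $\sqrt{\eta(\eta+3)}-3\log(\sqrt\eta+\sqrt{\eta+3})$, so $\int_0^1h=2-\log3$. Define $\eta(t)\in[0,1]$, for $t\in[0,T]$, by $t=T_0\int_0^{\eta(t)}h$. The exponent $q(t)=1+\delta\eta(t)$ increases from $1$ to $r$.

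The function

$$F(t)=\max\big\{\Phi(t,\boldsymbol w)/\|\boldsymbol w\|_{q(t)}^r:\ \boldsymbol w\ge0,\ \boldsymbol w\ne0\big\}$$

is continuous, by homogeneity and compactness. Since $\boldsymbol G(0)$ is the all-ones matrix, $F(0)=1$. We show that $F$ never reaches $\Lambda$.

Suppose otherwise. Let $t\in(0,T]$ be the first time with $F(t)=\Lambda$, and write $q=q(t)>1$ and $\eta=\eta(t)$. Choose a maximizer with $\|\boldsymbol w\|_q=1$, and delete the indices of zero weight. Translate the centers so that $\sum_iw_i^q\boldsymbol u_i=0$. Neither operation changes $\Phi$.

The function $\Phi(t,\cdot)-\Lambda\|\cdot\|_q^r$ has an interior maximum at $\boldsymbol w$. Its gradient vanishes, so $(\rho^r)_{ii}=\Lambda w_i^q$. Because of the centering, and by (6),

$$\sum_d\frac{\partial^2}{\partial\varepsilon^2}\Lambda\|(\boldsymbol I+\varepsilon\boldsymbol X_d)\boldsymbol w\|_q^r\Big|_{\varepsilon=0}=\Lambda r(q-1)\sum_iw_i^q\|\boldsymbol u_i\|^2=r\delta\eta\,\nu[z].$$

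The second-order condition and (9) now give

$$\nu[3/(z+2)]\le\eta\,\nu[z]. \tag{10}$$

Since $q\le r$, we have $\sum_iw_i^r\le1$. Thus (7) gives $2\nu[z-1]\ge\Lambda-1>0$, and we may set $\bar z=\nu[z]/\nu[1]$. Jensen's inequality in (10) yields $3\le\eta\bar z(\bar z+2)$, that is,

$$\frac1{\bar z+1}\le\sqrt{\frac\eta{\eta+3}}.$$

The function $(z^2-1)/(z+2)=z-2+3/(z+2)$ is also convex. Hence (8) implies

$$-\partial_t\Phi\ \ge\ \Gamma\cdot2\nu[z-1]\cdot\frac{3(\bar z+1)}{2(\bar z+2)}\ \ge\ \frac{\Gamma(\Lambda-1)}{h(\eta)}.$$

On the other hand, $q'=\delta/(T_0h(\eta))$ and

$$-\partial_q\log\|\boldsymbol w\|_q=-q^{-2}\sum_iw_i^q\log w_i^q\le q^{-2}\log n.$$

Keep $\boldsymbol w$ fixed, and note that $r\delta\log n/T_0=\Gamma(1-1/\Lambda)$. At time $t$ we find

$$\frac d{dt}\log\frac{\Phi(t,\boldsymbol w)}{\|\boldsymbol w\|_{q(t)}^r}\le\frac{\Gamma(1-1/\Lambda)}{h(\eta)}\Big(\frac1{q^2}-1\Big)<0.$$

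The ratio therefore exceeded $\Lambda$ shortly before $t$, a contradiction. ■

**Proposition 5:** For every $b>1/\gamma_0$, there are $C,c>0$, depending only on $b$, with the following property. Let $t=\frac b2\log n$. For any positive numbers $(\pi_i)_{i\in A}$, there is an orthonormal family $(e_i)_{i\in A}$ in $L^2$ such that

$$\sum_{i\in A}\pi_i\big(1-\langle e_i,\varphi_i^t\rangle^2\big)\le Cn^{-c}\sum_{i\in A}\pi_i.$$

*Proof:* As $\delta\to0$ and $\Lambda\to\infty$, the ratio $T/\log n$ tends to $1/(2\gamma_0)$. Fix $\delta$ and $\Lambda$, depending only on $b$, so that this ratio is less than $b/2$. Normalize $\sum_i\pi_i=1$ and take $w_i=\pi_i^{1/r}$.

Since $3(z^2-1)/(z+2)\ge2(z-1)$ for $z\ge1$, inequalities (7) and (8) give $-\partial_t\Phi\ge\Gamma(\Phi-1)$. Starting from Proposition 4, we obtain

$$\Phi(t,\boldsymbol w)\le1+(\Lambda-1)e^{-\Gamma(t-T)}\le1+\Lambda n^{-c}.$$

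Take the family (4). Let $Z_i$ be a random variable that takes the value $\lambda_k/w_i$ with probability $(\boldsymbol o_k)_i^2$. Then

$$\mathbb EZ_i=1,\qquad\mathbb EZ_i^{1/2}=\langle e_i,\varphi_i^t\rangle,\qquad\sum_i\pi_i\,\mathbb EZ_i^r=\Phi.$$

Hölder's inequality gives

$$1=\mathbb EZ_i\le(\mathbb EZ_i^{1/2})^{2\delta/(1+2\delta)}(\mathbb EZ_i^r)^{1/(1+2\delta)}.$$

By convexity of $x\mapsto x^{-1/\delta}$,

$$\sum_i\pi_i\langle e_i,\varphi_i^t\rangle^2\ge\sum_i\pi_i(\mathbb EZ_i^r)^{-1/\delta}\ge\Phi^{-1/\delta}\ge1-\frac\Lambda\delta n^{-c}.\qquad■$$

### C. Small sets of centers

For a small set, a direct construction gives better control of the cross terms. We need it for the sharp constant in the eigenvalue bound.

**Proposition 6:** For every $t>0$, there is a Bessel family $(e_i)_{i\in A}$ such that, for all $i\in A$ and $j\in\{1,\ldots,m\}$,

$$\langle e_i,\varphi_i^t\rangle^2\ge1-2|A|e^{-t/4},\qquad\sum_{i\in A\setminus\{j\}}\langle e_i,\varphi_j^t\rangle^2\le e^{-2t}.$$

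*Proof:* Put $\boldsymbol a_j=\sqrt{8t}\,\boldsymbol u_j$, and let $V_i$ be the open Voronoi cell of $\boldsymbol a_i$ among the points indexed by $A$. Let $e_i$ equal $\varphi_i^t$ on $(\boldsymbol a_i+V_i)/2$ and zero elsewhere. This set lies in $V_i$ by convexity. The $e_i$ are therefore orthogonal, with norms at most one.

The product $\varphi_i^t\varphi_j^t$ is $e^{-tD_{ij}}$ times the standard normal density centered at $(\boldsymbol a_i+\boldsymbol a_j)/2$. For a standard normal vector $\boldsymbol g$, it follows that

$$\langle e_i,\varphi_j^t\rangle=e^{-tD_{ij}}\Pr(\boldsymbol a_j+2\boldsymbol g\in V_i).$$

These probabilities sum over $i$ to at most one, which proves the second inequality. The first follows from

$$\Pr(\boldsymbol a_i+2\boldsymbol g\notin V_i)\le\sum_{k\in A\setminus\{i\}}e^{-\|\boldsymbol a_i-\boldsymbol a_k\|^2/32}\le|A|e^{-t/4}.\qquad■$$

## IV. Coherence for radial dictionaries

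Fix $2<\gamma<\gamma_0$. From now on, $\xi$ denotes a quantity of the form $C\mu^c$, where $C,c>0$ depend only on $\gamma$ and may change from line to line. "Small $\mu$" means below a threshold that depends only on $\gamma$. None of these constants depends on the kernel, the dimension or $m$. We also set

$$s=(m-1)\mu^2,\qquad\sigma=\frac{\sqrt s+\sqrt{s+4}}2,\qquad\zeta=1-\frac{2+\log m}{2\log(1/\mu)}.$$

### A. Coefficient norms and eigenvalues

**Proposition 7:** Every $\mu$-coherent radial dictionary satisfies the following inequalities, for all $\boldsymbol\alpha\in\mathbb R^m$.

(a) For all $\mu$ and $m$, $\ \zeta\|\boldsymbol\alpha\|_1\le\sqrt m\,\|\psi\|_{\mathcal H}$.

(b) For small $\mu$ and all $m$, $\ \|\boldsymbol\alpha\|_2\le(1+\xi)\big(\|\psi\|_{\mathcal H}+\mu\|\boldsymbol\alpha\|_1\big)$.

(c) For small $\mu$ and $m\le\mu^{-\gamma}$, $\ \|\boldsymbol\alpha\|_1\le(1+\xi)\sqrt m\,\|\psi\|_{\mathcal H}$.

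(d) For small $\mu$ and $m\le\mu^{-\gamma}$, $\ \lambda_{\min}(\boldsymbol K)\ge(1-\xi)/\sigma^2$.

*Proof:* By continuity, scaling and relabeling, assume that $\|\boldsymbol\alpha\|_2=1$ and $|\alpha_1|\ge\dots\ge|\alpha_m|>0$. Then $|\alpha_i|\le i^{-1/2}$.

For (a), take $w_i=|\alpha_i|/\|\boldsymbol\alpha\|_1$ and the family (4) on all $m$ indices. Apply Proposition 1 with $N=1$. Since $\sum_{i\ne j}Q_{ij}\le1-Q_{jj}$,

$$\sqrt m\,\|\psi\|_{\mathcal H}\ge\|\boldsymbol y\|_1\ge\big((1-\beta)P(t)-\beta(1-P(t))\big)\|\boldsymbol\alpha\|_1=(P(t)-\mu e^{2t})\|\boldsymbol\alpha\|_1.$$

Average over $0<t<\frac12\log(1/\mu)$. By Proposition 2, the average of $1-P$ is at most $\log m/(2\log(1/\mu))$. That of $\mu e^{2t}$ is at most $1/\log(1/\mu)$. This proves (a).

For the other parts, fix $b$ with $1/\gamma_0<b<1/\gamma$, so that $b<1/2$. Put

$$t=\tfrac{b\gamma}2\log(1/\mu),\qquad\beta=\mu^{1-b\gamma},\qquad M=\min(m,\lfloor\mu^{-\gamma}\rfloor),\qquad n_k=2^{k-1}\lceil e^{t/8}\rceil.$$

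Partition $\{1,\ldots,M\}$ into the blocks

$$A_0=\{i\le M:i\le n_1\},\qquad A_k=\{i\le M:n_k<i\le2n_k\}\quad(k\ge1),$$

and discard the empty ones. There remain $N=O(\log(1/\mu))$ blocks. For those with $k\ge1$, we have $|A_k|\le n_k<\mu^{-\gamma}$, so $t_k:=\frac b2\log n_k<t$.

On $A_0$, use the family of Proposition 6 at time $t$. On $A_k$, $k\ge1$, let $(e_i')$ be the family of Proposition 5 at time $t_k$, for

$$\pi_i=\alpha_i^2+|\alpha_i|/\|\boldsymbol\alpha\|_1.$$

The map $U:\varphi_j^t\mapsto\varphi_j^{t_k}\otimes\varphi_j^{t-t_k}$ extends to an isometry on the span of $\varphi_1^t,\ldots,\varphi_m^t$. Hence $e_i=U^*(e_i'\otimes\varphi_i^{t-t_k})$, $i\in A_k$, is a Bessel family, and

$$Q_{ij}=\langle e_i',\varphi_j^{t_k}\rangle^2\,e^{-2(t-t_k)D_{ij}}.$$

Every $n_k$ is at least a fixed positive power of $1/\mu$, and $|A_0|e^{-t/4}\le2e^{-t/8}$. Propositions 5 and 6 thus give

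$$\sum_{i\le M}\pi_i(1-Q_{ii})\le\xi. \tag{11}$$

For each $j$, the sum of $Q_{ij}$ over $i\in A_k\setminus\{j\}$ is at most $e^{-2t}$ if $k=0$, and at most $e^{-2(t-t_k)}$ otherwise. With $J_i=\beta\sum_{j\ne i}Q_{ij}|\alpha_j|$, this yields

$$\sum_{i\in A_0}J_i\le\mu\|\boldsymbol\alpha\|_1,\qquad\sum_{i\in A_k}J_i\le\mu n_k^b\|\boldsymbol\alpha\|_1\quad(k\ge1). \tag{12}$$

Proposition 1 gives $\|\boldsymbol y\|_2\le(1+\xi)\|\psi\|_{\mathcal H}$, and (3) gives

$$|\alpha_i|\le y_i+(1-Q_{ii}+\beta)|\alpha_i|+J_i\qquad(i\le M). \tag{13}$$

Sum (13) over $i$. Using (11), (12) and $\mu\sum_kn_k^b=O(\beta)$, we obtain

$$\sum_{i\le M}|\alpha_i|\le\|\boldsymbol y\|_1+\xi\|\boldsymbol\alpha\|_1. \tag{14}$$

Next, multiply (13) by $|\alpha_i|$ before summing. On $A_k$, $k\ge1$, we have $|\alpha_i|\le n_k^{-1/2}$, and $\sum_kn_k^{b-1/2}\le\xi$ because $b<1/2$. Therefore

$$\sum_{i\le M}\alpha_i^2\le\sum_{i\le M}|\alpha_i|y_i+\xi+\mu(|\alpha_1|+\xi)\|\boldsymbol\alpha\|_1. \tag{15}$$

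Any remaining indices contribute $\sum_{i>M}\alpha_i^2\le\mu^{\gamma/2}\|\boldsymbol\alpha\|_1\le\xi\mu\|\boldsymbol\alpha\|_1$. Thus $1-\xi\le\|\boldsymbol y\|_2+(1+\xi)\mu\|\boldsymbol\alpha\|_1$, which proves (b).

Suppose now that $m\le\mu^{-\gamma}$, so that $M=m$. Then (14) gives $\|\boldsymbol\alpha\|_1\le(1+\xi)\|\boldsymbol y\|_1$, and (c) follows from $\|\boldsymbol y\|_1\le\sqrt m\|\boldsymbol y\|_2$. Substituting the same estimate in (15) gives

$$1-\xi\le\sum_i\big(|\alpha_i|+\mu|\alpha_1|+\xi\mu\big)y_i.$$

By the triangle inequality, the vector multiplying $\boldsymbol y$ has Euclidean norm at most

$$\Big(\alpha_1^2+\big(\sqrt s\,|\alpha_1|+\sqrt{1-\alpha_1^2}\big)^2\Big)^{1/2}+\xi(1+\sqrt s).$$

The first term is at most the operator norm of $\begin{pmatrix}1&0\\\sqrt s&1\end{pmatrix}$, which equals $\sigma$. Since $\sigma\ge\max(1,\sqrt s)$, we get $1\le(1+\xi)\sigma\|\psi\|_{\mathcal H}$. This proves (d). ■

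Part (b) has the form of the restricted eigenvalue inequalities known for random designs [18]. If $k$ coefficients carry half of $\|\boldsymbol\alpha\|_1$, it gives $\|\psi\|_{\mathcal H}\ge(1-\xi-2\mu\sqrt k)\|\boldsymbol\alpha\|_2$. This is informative up to sparsity of order $\mu^{-2}$, whatever the size of the dictionary.

### B. Approximation of an element by the others

We can now prove the main result.

**Proposition 8:** Let $\epsilon$ be the squared error of the best approximation of any element of a $\mu$-coherent radial dictionary by its $m-1$ other elements. For each $2<\gamma<\gamma_0$, there are $C,c,\mu_1>0$, depending only on $\gamma$, such that

$$\epsilon\ \ge\ \frac1{1+(1+C\mu^c)(m-1)\mu^2}\qquad\text{if }\mu\le\mu_1\text{ and }m\le\mu^{-\gamma}. \tag{16}$$

Moreover, for every $\mu$,

$$\epsilon\ \ge\ \frac1{1+m\mu^2/\zeta^2}\qquad\text{if }m<(e\mu)^{-2}. \tag{17}$$

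*Proof:* Let the element be $\kappa_m$, and let $\hat\kappa=\sum_{j<m}\alpha_j\kappa_j$ be its projection onto the span of the others. We may assume that $\epsilon<1$. Then

$$1-\epsilon=\|\hat\kappa\|_{\mathcal H}^2=\langle\hat\kappa,\kappa_m\rangle_{\mathcal H}\le\mu\sum_{j<m}|\alpha_j|.$$

Choose $\alpha_m=-(1-\epsilon)$. The function $\psi=\hat\kappa-(1-\epsilon)\kappa_m$ has squared norm $\epsilon(1-\epsilon)$. Any inequality $\|\boldsymbol\alpha\|_1^2\le R\|\psi\|_{\mathcal H}^2$ therefore implies

$$(1-\epsilon)^2\le R\mu^2\,\epsilon(1-\epsilon),\qquad\text{that is,}\qquad\epsilon\ge\frac1{1+R\mu^2}.$$

If $m<(e\mu)^{-2}$, then $\zeta>0$, and Proposition 7(a) allows $R=m/\zeta^2$. This proves (17).

Under the assumptions of (16), Proposition 7(c) allows $R=(1+\xi)m$. This proves (16) for $m>\mu^{-1/2}$, since then $m/(m-1)\le1+\xi$.

Finally, let $m\le\mu^{-1/2}$. Write $\boldsymbol K'$ for the Gram matrix of the other elements and $\boldsymbol k=(K_{jm})_{j<m}$. The Geršgorin theorem gives

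$$1-\epsilon=\boldsymbol k^\top\boldsymbol K'^{-1}\boldsymbol k\le\frac s{1-(m-2)\mu},$$

which is (1). Here $s\le\mu^{3/2}$ and $m\mu\le\mu^{1/2}$, so $(1-\epsilon)/\epsilon\le(1+\xi)s$, as required. ■

The explicit bound already gives a gain at moderate sizes. For $\mu=10^{-2}$ and $m=101$, the right side of (1) is zero, while (17) gives $\epsilon>0.88$. For $\mu=10^{-3}$ and $m=10^4$, about ten times the limit of (1), it gives $\epsilon>0.78$.

Some hypothesis on the kernel is necessary for any improvement of (1), since equality holds when all off-diagonal entries are $-\mu$. Nonnegativity alone cannot change the order of the threshold. Indeed, let $1/\mu$ be an integer, and take two orthonormal families of $1/\mu$ elements with all cross inner products equal to $\mu$. Their joint Gram matrix is positive semidefinite and singular.

For radial kernels, the new bounds are sharp.

**Proposition 9:** For every $m\ge2$ and $0<\mu<1$, there is a $\mu$-coherent Gaussian dictionary of $m$ elements for which

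$$\epsilon=\frac1{1+s/(1-\mu^2)}\qquad\text{and}\qquad\lambda_{\min}(\boldsymbol K)\le\frac1{\sigma^2},$$

where $\epsilon$ is the error for the last element.

*Proof:* Take $\kappa(\boldsymbol u,\boldsymbol u')=e^{-\|\boldsymbol u-\boldsymbol u'\|^2}$ and $\boldsymbol u_m=0$. Let $\boldsymbol u_1,\ldots,\boldsymbol u_{m-1}$ be orthogonal, with squared length $\log(1/\mu)$. Then $K_{im}=\mu$ and $K_{ij}=\mu^2$ for distinct $i,j<m$.

The Gram matrix of $\kappa_m$ and $\bar\kappa=(m-1)^{-1/2}\sum_{i<m}\kappa_i$ is

$$\begin{pmatrix}1&\sqrt s\\\sqrt s&1+s-\mu^2\end{pmatrix}\preceq\begin{pmatrix}1&\sqrt s\\\sqrt s&1+s\end{pmatrix}.$$

The left matrix is a compression of $\boldsymbol K$, and the right one has eigenvalues $\sigma^2$ and $\sigma^{-2}$. This gives the eigenvalue bound. By symmetry, the projection of $\kappa_m$ is a multiple of $\bar\kappa$. Hence $\epsilon=1-s/(1+s-\mu^2)$, which is the stated value. ■

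Propositions 7–9 together determine both worst cases. As $\mu\to0$, uniformly for $2\le m\le\mu^{-\gamma}$,

$$\inf\epsilon=\frac1{1+(1+o(1))\,s},\qquad\inf\lambda_{\min}(\boldsymbol K)=\frac{4+o(1)}{(\sqrt s+\sqrt{s+4})^2}.$$

The infima run over all radial kernels, all dimensions and all $\mu$-coherent dictionaries of size $m$.

### C. Connection to the ALD criterion

The coherence criterion with threshold $\mu_0$ accepts a kernel function when its inner products with the stored ones are at most $\mu_0$. The ALD criterion with threshold $\epsilon_0$ accepts it when its squared distance to their span exceeds $\epsilon_0$.

Fix $0<\epsilon_0<1$. Let $m^*$ be the largest order up to which every function accepted by the first criterion also passes the second, for all radial kernels, dimensions and input sequences. Bound (1) cannot certify an order beyond $1+1/\mu_0$. Apply (16) to each newly accepted function, and, for the converse, present the dictionary of Proposition 9 in the order of its indices. This gives

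$$m^*=(1+o(1))\,\frac{1-\epsilon_0}{\epsilon_0}\,\frac1{\mu_0^2}\qquad(\mu_0\to0).$$

## V. Conclusion

For radial kernels, coherence controls the approximation error of dictionary elements up to sizes of order $\mu^{-2}$, the square of the range given by the Geršgorin argument. We determined the worst-case error and the worst-case smallest eigenvalue throughout this transition, with their leading constants. The sharp statements are asymptotic in $\mu$, and we have not optimized their remainders; bound (17) is the one suited to numerical use. We do not claim that $\gamma_0$ is the largest exponent for which (16) holds.
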